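\documentclass[letterpaper, 10 pt, conference]{ieeeconf}
\usepackage[english]{babel}
\usepackage{amsmath,amssymb}
\usepackage{cite}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{definition}{Definition}
\newtheorem{example}{Example}

\newcommand{\R}{\mathbb{R}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\TT}{\mathbb{T}}
\newcommand{\BB}{\mathcal{B}}
\newcommand{\FF}{\mathbb{F}}
\newcommand{\YY}{\mathfrak{Y}}
\newcommand{\bp}{\mathbf{p}}
\newcommand{\bu}{\mathbf{u}}
\newcommand{\po}{p_{\mathrm o}}
\newcommand{\tzo}{t_{\mathrm o}}
\newcommand{\np}{n_{\mathrm p}}
\newcommand{\hS}{\hat{\Sigma}}
\newcommand{\SO}{\Sigma^{\mathrm O}}

\begin{document}
\title{A short proof of the behavioral minimality theorem for reversible
LPV state-space representations with affine dependency}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

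\begin{abstract}
Petreczky, T\'oth and Merc\`ere showed that, under a regularity condition, an
LPV state-space representation with affine dependency is a minimal realization
of its behavior exactly when it is observable, and that such minimal
realizations are isomorphic. We give a short, self-contained proof which treats
continuous and discrete time together. One test signal yields both the dimension
bound and the isomorphism, and no result of realization theory or of nonlinear
observability is needed. We assume that the scheduling set lies in no affine
hyperplane and, in discrete time, that the state matrix is invertible on this
set. These assumptions follow from the original ones, and invertibility is not
required of the competing realizations.
\end{abstract}

\section{Introduction}

A \emph{linear parameter-varying} (LPV) system is a linear system whose
coefficients depend on an external \emph{scheduling signal}. Its \emph{manifest
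behavior} consists of the triples of output, input and scheduling signals that
it can produce, with the initial state left free. Realization theory asks how
many states are needed to produce a given behavior, and how far the behavior
determines the state equations.

\textbf{Prior work and motivation}
The answers are classical for linear time-invariant systems \cite{PW}. LPV
representations with meromorphic and dynamic dependency on scheduling are treated
in \cite{Toth}. For state-space representations with static and affine
dependency (\emph{LPV-SSAs}), the case of a fixed initial state is treated in
\cite{PTM17}. The behavioral case is the subject of Petreczky, T\'oth and
Merc\`ere \cite{PTM23}. Their main result, \cite[Theorem 2]{PTM23}, states that
under a \emph{regularity certificate} (RC) minimality is equivalent to
observability, and minimal realizations are unique up to a constant change of
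basis.\footnote{Numbering and comments refer to the arXiv version of
\cite{PTM23}.}

The only earlier proof known to us is that of \cite{PTM23}. It has four stages.
\begin{enumerate}
\item Universal input theorems \cite{Sussmann,WangSontag}, applied to an
auxiliary bilinear system, give a scheduling signal that reveals the initial
state.
\item This is applied to the observable reduction of the difference of two
systems, to show that equal behaviors have equal families of input-output
functions.
\item The LPV-SSAs and these families are translated into linear switched
systems and their input-output maps \cite{PTM17}.
\item The minimality and isomorphism theorems for switched systems
\cite{Pet11,PBS13}, which rest on rational formal power series, are applied and
translated back.
\end{enumerate}

\textbf{Contribution}
We replace the first stage by a dimension argument of a few lines, and we remove
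the other three. The revealing signal is used as a \emph{test}. The responses to
the test form a vector space which depends only on the behavior, and its
dimension bounds the dimension of every realization from below. Matching the
responses of two realizations of that dimension defines a matrix $T$. Running the
test before and after an arbitrary signal shows that $T$ is an isomorphism.
Beyond linear algebra, only the basic properties of solutions of linear
differential and difference equations are used. The result of the second stage,
\cite[Theorem 1]{PTM23}, becomes a corollary.

Several ingredients have precedents. The existence of the test is known
\cite[Theorem 5]{PTM23}, as are analogous statements on single switching
sequences \cite{GSL,XieWang}. Our proof of it is the observability counterpart of
a maximal-dimension argument for reachable subspaces; see the proof of
\cite[Theorem 1]{MasonGirard}. The test is concatenated with other signals
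already in the proofs of \cite[Theorems 1 and 3]{PTM23}. Checking a transition by
a distinguishing sequence on either side of it is the idea of Hennie's
experiments for finite automata \cite{Hennie}. The observability reduction is
standard \cite{PTM17}. What we add is the direct passage from the test to the
minimality theorem. The results of \cite{PTM23} on controllability and on
meromorphic representations are not considered here.

\textbf{Outline}
Section \ref{sec:pre} fixes the definitions. The results are stated in Section
\ref{sec:main} and proved in Section \ref{sec:proofs}.

\section{Preliminaries}\label{sec:pre}

We use the setting of \cite{PTM23}. In \emph{continuous time} (CT),
$\TT=[0,\infty)$ and $\xi=\frac{d}{dt}$. In \emph{discrete time} (DT),
$\TT=\mathbb{N}$ and $(\xi x)(t)=x(t+1)$. Intervals are taken in $\TT$. An
LPV-SSA of dimension $\dim\Sigma=n\ge 0$ is a system
\begin{equation}\label{eq:sys}
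\Sigma\ \left\{
\begin{aligned}
\xi x(t)&=A(p(t))x(t)+B(p(t))u(t),\\
y(t)&=C(p(t))x(t)+D(p(t))u(t),
\end{aligned}\right.
\end{equation}
with $x(t)\in\R^n$, $u(t)\in\R^{n_{\mathrm u}}$, $y(t)\in\R^{n_{\mathrm y}}$ and
$p(t)\in\PP$, where $\emptyset\ne\PP\subseteq\R^{\np}$. Here
$A(\bp)=A_0+\sum_{i=1}^{\np}\bp_iA_i$, and likewise for $B,C,D$. Systems that are
compared have the same $\TT$, $\PP$, $n_{\mathrm u}$ and $n_{\mathrm y}$.

In DT the signals are arbitrary sequences. In CT, $u,p,y$ are piecewise
continuous with finite one-sided limits, $x$ is locally absolutely continuous,
and \eqref{eq:sys} holds almost everywhere. Accordingly, CT signals that agree
almost everywhere are identified.

An initial state $x(0)=z$ and a pair $(u,p)$ determine a unique state trajectory
and a unique output, denoted by $\YY_{\Sigma,z}(u,p)$. The map $\YY_{\Sigma,z}$
is the \emph{input-output (i/o) function} of $z$. The \emph{family of i/o
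functions} and the \emph{manifest behavior} of $\Sigma$ are
\begin{align*}
\FF(\Sigma)&=\{\YY_{\Sigma,z}\mid z\in\R^n\},\\
\BB(\Sigma)&=\{(y,u,p)\mid y=\YY_{\Sigma,z}(u,p)\text{ for some }z\in\R^n\}.
\end{align*}
Thus $\FF(\Sigma)$ determines $\BB(\Sigma)$. We call $\Sigma$ a
\emph{realization} of $\BB(\Sigma)$.

\begin{definition}
$\Sigma$ is \emph{minimal} if $\dim\Sigma\le\dim\hS$ for every LPV-SSA $\hS$ with
$\BB(\hS)=\BB(\Sigma)$. It is \emph{observable} if $z\mapsto\YY_{\Sigma,z}$ is
injective. An \emph{isomorphism} from $\Sigma$ to $\hS$ is a nonsingular matrix
$T$ such that, for $i=0,\ldots,\np$,
\[
\hat A_iT=TA_i,\quad \hat B_i=TB_i,\quad \hat C_iT=C_i,\quad \hat D_i=D_i .
\]
\end{definition}

\begin{definition}
In DT, $\Sigma$ is \emph{reversible} if $A(\bp)$ is invertible for every
$\bp\in\PP$. In CT, every LPV-SSA is called reversible. $\Sigma$ satisfies
\emph{RC} if it is reversible and $\PP$ is convex with non-empty interior.
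\end{definition}

For a scheduling signal $p$ and $t\in\TT$, consider the motion from $x(0)=z$ with
$u=0$, and define the linear maps
\[
\Phi_{p,t}z=x(t),\qquad O_{p,t}z=\YY_{\Sigma,z}(0,p)|_{[0,t)} .
\]
If $\Sigma$ is reversible, then the transition matrix $\Phi_{p,t}$ is invertible.
Let $N=\bigcap_{p,t}\ker O_{p,t}$. Since
$\YY_{\Sigma,z}(u,p)-\YY_{\Sigma,z'}(u,p)=\YY_{\Sigma,z-z'}(0,p)$, the system
$\Sigma$ is observable if and only if $N=\{0\}$.

Write $f\wedge_t g$ for the signal whose value at $s$ is $f(s)$ if $s<t$, and
$g(s-t)$ if $s\ge t$. If $x$ is the state trajectory from $z$ under $(u,p)$, then
uniqueness of solutions gives
\begin{multline}\label{eq:concat}
\YY_{\Sigma,z}(u\wedge_t u',\,p\wedge_t p')\\
=\YY_{\Sigma,z}(u,p)\wedge_t\YY_{\Sigma,x(t)}(u',p').
\end{multline}

\textbf{Problem formulation:} derive from \eqref{eq:concat} and linearity that,
under RC, minimality is equivalent to observability and minimal realizations of
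one behavior are isomorphic.

\section{Main results}\label{sec:main}

\subsection{Minimality}

\begin{theorem}\label{thm:main}
Assume that $\PP$ lies in no affine hyperplane of $\R^{\np}$ and that $\Sigma$ is
a reversible LPV-SSA. Then $\Sigma$ is minimal if and only if it is observable.
If $\Sigma$ is minimal, then every minimal LPV-SSA realization of $\BB(\Sigma)$
is isomorphic to $\Sigma$.
\end{theorem}

The proof is in Section \ref{sec:proofmain}. RC implies both assumptions, so
Theorem \ref{thm:main} contains \cite[Theorem 2]{PTM23}. Convexity is not needed,
and $\PP$ may be finite. Minimality is meant among \emph{all} LPV-SSAs, as it is
defined in \cite{PTM23}. The argument given there compares $\Sigma$ only with
realizations that satisfy RC, which is a restriction in DT.

\subsection{Behaviors and families of i/o functions}

The next statement contains \cite[Theorem 1]{PTM23}.

\begin{corollary}\label{cor:fam}
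Assume that $\PP$ lies in no affine hyperplane and that $\Sigma$ and $\hS$ are
both reversible. Then $\BB(\Sigma)=\BB(\hS)$ if and only if
$\FF(\Sigma)=\FF(\hS)$.
\end{corollary}

\subsection{Singular state matrices in discrete time}

If $\PP$ has interior points, invertibility at a single point is enough.

\begin{corollary}\label{cor:gen}
In DT, the conclusions of Theorem \ref{thm:main} also hold if $\PP$ has non-empty
interior and $A(\bp)$ is invertible for at least one $\bp\in\PP$.
\end{corollary}

Both corollaries are proved in Section \ref{sec:proofcor}. The following example,
adapted from \cite[Example 1]{PTM23}, shows that invertibility cannot simply be
omitted.

\begin{example}
Let $\PP=\R$ and consider
\[
x_1(t+1)=y(t)=x_1(t)+p(t)x_2(t),\qquad x_2(t+1)=0 .
\]
The values of $y(0)$ for $p(0)=0$ and $p(0)=1$ determine $x(0)$, so the system is
observable. For each $p$, its outputs are exactly the constant signals. Hence it
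has the same behavior as $z(t+1)=y(t)=z(t)$, and it is not minimal.
\end{example}

\section{Proofs of the results}\label{sec:proofs}

\subsection{Auxiliary results: a test signal and a reduction}

\begin{lemma}\label{lem:test}
If $\Sigma$ is reversible and observable, then $O_{\po,\tzo}$ is injective for
some scheduling signal $\po$ and some $\tzo\in\TT$.
\end{lemma}

\begin{proof}
Choose $(p,t)$ for which $\dim\ker O_{p,t}$ is least, and suppose that
$0\ne z\in\ker O_{p,t}$. Then $\Phi_{p,t}z\ne0$ by reversibility, so
$O_{p',t'}\Phi_{p,t}z\neq0$ for some $(p',t')$ by observability. By
\eqref{eq:concat},
\[
\ker O_{p\wedge_t p',\,t+t'}=\ker O_{p,t}\cap\ker(O_{p',t'}\Phi_{p,t}).
\]
This subspace of $\ker O_{p,t}$ omits $z$, contrary to the choice of $(p,t)$.
\end{proof}

\begin{lemma}\label{lem:red}
For every LPV-SSA $\Sigma$ there is an observable LPV-SSA $\SO$ of dimension
$n-\dim N$ with $\FF(\SO)=\FF(\Sigma)$. It is reversible if $\Sigma$ is.
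\end{lemma}

\begin{proof}
Let $x$ be the state trajectory from $z\in N$ under $u=0$ and a constant
$p\equiv\bp\in\PP$. The output vanishes, so $C(\bp)z=0$. By \eqref{eq:concat},
$x(t)\in N$ for all $t$, so $A(\bp)z=(\xi x)(0)\in N$.

Take a surjective matrix $\Pi$ with kernel $N$ and a right inverse $J$ of $\Pi$.
Let $\SO$ have the coefficients $\Pi A_iJ$, $\Pi B_i$, $C_iJ$, $D_i$. Since
$J\Pi-I$ maps into $N$, we have $A^{\mathrm O}(\bp)\Pi=\Pi A(\bp)$ and
$C^{\mathrm O}(\bp)\Pi=C(\bp)$ for $\bp\in\PP$. Hence
$\YY_{\SO,\Pi z}=\YY_{\Sigma,z}$ for all $z$. This gives $\FF(\SO)=\FF(\Sigma)$,
and shows that the space $N$ of $\SO$ is $\Pi N=\{0\}$. Finally,
$A^{\mathrm O}(\bp)$ is onto whenever $A(\bp)$ is.
\end{proof}

\subsection{Minimality: proof of Theorem \ref{thm:main}}\label{sec:proofmain}

By Lemma \ref{lem:red}, a minimal LPV-SSA is observable. Now let $\Sigma$ be
observable, and let $\hS$ be any LPV-SSA with $\BB(\hS)=\BB(\Sigma)$, of
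dimension $\hat n$. It suffices to show that $\hat n\ge n$, and that $\Sigma$ and
$\hS$ are isomorphic if $\hat n=n$.

\emph{Step 1: the dimension bound.}
Take $(\po,\tzo)$ from Lemma \ref{lem:test} for $\Sigma$. Let $O$ and $\hat O$ be
the maps $O_{\po,\tzo}$ of $\Sigma$ and $\hS$. Both have the image
\[
\bigl\{\,y|_{[0,\tzo)}\ \big|\ (y,0,\po)\in\BB(\Sigma)\,\bigr\}.
\]
As $O$ is injective, this space has dimension $n$, and so $\hat n\ge n$.

Assume from now on that $\hat n=n$. Then $\hat O$ is injective as well, and
\[
\hat OT=O
\]
defines a nonsingular matrix $T$.

\emph{Step 2: a test at the start.}
Call $(u,p)$ \emph{prepared} if it agrees with $(0,\po)$ on $[0,\tzo)$. For every
prepared $(u,p)$ and every $z\in\R^n$,
\begin{equation}\label{eq:out}
\YY_{\hS,Tz}(u,p)=\YY_{\Sigma,z}(u,p).
\end{equation}
Indeed, the behaviors are equal, so the right-hand side is
$\YY_{\hS,\hat z}(u,p)$ for some $\hat z$. Restriction to $[0,\tzo)$ gives
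$\hat O\hat z=Oz$, that is, $\hat z=Tz$.

\emph{Step 3: a second test.}
Let $x$ and $\hat x$ be the state trajectories of $\Sigma$ and $\hS$ from $z$ and
$Tz$ under a prepared $(u,p)$. For $t\ge\tzo$, the pair
$(u\wedge_t0,\,p\wedge_t\po)$ is also prepared. Apply \eqref{eq:out} to it and
restrict to $[t,t+\tzo)$. By \eqref{eq:concat}, the result is
$\hat O\hat x(t)=Ox(t)$. Thus
\begin{equation}\label{eq:state}
\hat x(t)=Tx(t)\qquad\text{for all }t\ge\tzo .
\end{equation}

\emph{Step 4: the matrices.}
Given $v\in\R^n$, $\bu\in\R^{n_{\mathrm u}}$ and $\bp\in\PP$, let $(u,p)$ be the
prepared pair that equals $(\bu,\bp)$ from time $\tzo$ on. Take
$z=\Phi_{\po,\tzo}^{-1}v$, so that $x(\tzo)=v$ and $\hat x(\tzo)=Tv$. At time
$\tzo$, apply $\xi$ to \eqref{eq:state} and evaluate \eqref{eq:out}; in CT, take
the derivative and the limit from the right. This gives
\begin{align*}
\hat A(\bp)Tv+\hat B(\bp)\bu&=TA(\bp)v+TB(\bp)\bu,\\
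\hat C(\bp)Tv+\hat D(\bp)\bu&=C(\bp)v+D(\bp)\bu .
\end{align*}
Here $v$ and $\bu$ are arbitrary, both sides are affine in $\bp$, and $\PP$ lies
in no affine hyperplane. Hence the coefficients agree, which means that $T$ is an
isomorphism from $\Sigma$ to $\hS$. \hfill$\blacksquare$

\subsection{Consequences: proofs of Corollaries \ref{cor:fam} and
\ref{cor:gen}}\label{sec:proofcor}

\begin{proof}[Proof of Corollary \ref{cor:fam}]
Equal families give equal behaviors. Conversely, let $\BB(\Sigma)=\BB(\hS)$. By
Lemma \ref{lem:red} we may assume that both systems are observable. By Theorem
\ref{thm:main} they are minimal and related by an isomorphism $T$. Then
$\YY_{\hS,Tz}=\YY_{\Sigma,z}$ for all $z$.
\end{proof}

\begin{proof}[Proof of Corollary \ref{cor:gen}]
Minimality implies observability by Lemma \ref{lem:red}. Let $\Sigma$ be
observable and let $\BB(\hS)=\BB(\Sigma)$. As $\det A$ is a nonzero polynomial,
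the set $\PP'=\{\bp\in\PP\mid\det A(\bp)\ne0\}$ has non-empty interior. Restrict
both systems to scheduling signals with values in $\PP'$. Their behaviors remain
equal, and $\Sigma$ becomes reversible. It also remains observable, because
\[
C(p(t))A(p(t-1))\cdots A(p(0))z
\]
is a polynomial in $(p(0),\ldots,p(t))$, and so vanishes identically if it
vanishes on $(\PP')^{t+1}$. Theorem \ref{thm:main} for the restricted systems
gives $\dim\hS\ge\dim\Sigma$, and an isomorphism in the case of equality. Neither
conclusion involves the scheduling set.
\end{proof}

\section{Conclusions}

For a reversible, observable LPV-SSA, the minimal state dimension is the
dimension of the space of responses to one test signal. If the scheduling set
lies in no affine hyperplane, the map that matches these responses is an
isomorphism onto any other minimal realization. This proves the minimality
theorem of \cite{PTM23} without universal input theorems, switched systems or
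formal power series.

\end{document}
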